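# Last-Iterate Convergence Rates of a Primal-Dual Contraction Method for a Saddle-Point Problem: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that the primal-dual procedure with combination parameter $\theta$, followed by an adaptive correction step with relaxation factor $\gamma\in(0,2)$, converges to a saddle point when $\tau\sigma\|K\|^2(1+\theta)^2<4$. For the same algorithm and under the same hypotheses, we show that the squared residual of the last iterate is $O(N^{-a})$. The exponent $a>0$ is explicit, and the bound is independent of the dimension. The last-iterate bound known previously has order $O(1/N)$ but needs a further restriction on $\gamma$. We show that this order fails in general. For $\theta=-1$, where all step sizes are allowed, it holds uniformly over all problems if and only if $\gamma(1+\tau\sigma\|K\|^2)\le2$. For $\theta=-1$ and fixed $\gamma$, the best exponent is asymptotic to $\ln(2/\gamma)/\ln(\tau\sigma\|K\|^2)$ as the product of the step sizes grows.

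**Key words.** saddle-point problem, primal-dual method, contraction method, last iterate, convergence rate, lower bound

**AMS subject classifications.** 90C25, 65K10, 47H05, 68Q25

## 1. Introduction

This paper concerns the saddle-point problem

$$\min_{y}\max_{x}\ \Phi(x,y):=g(y)+y^TKx-f(x),\tag{1.1}$$

where $f$ and $g$ are closed proper convex functions on Euclidean spaces and $K$ is a nonzero matrix. The set $\Omega^*$ of saddle points is assumed nonempty. Total variation image restoration is a standard application [5, 10].

Given $u^k=(x^k,y^k)$, step sizes $\tau,\sigma>0$ and $\theta\in[-1,1]$, the primal-dual procedure computes $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

$$\tilde x^k=\operatorname{prox}_{\tau f}(x^k+\tau K^Ty^k),\qquad \tilde y^k=\operatorname{prox}_{\sigma g}\big(y^k-\sigma K(\tilde x^k+\theta(\tilde x^k-x^k))\big).\tag{1.2}$$

He and Yuan [10] use $\tilde u^k$ as a predictor and correct it by means of the matrices

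$$M=\begin{pmatrix}\tau^{-1}I&K^T\\ \theta K&\sigma^{-1}I\end{pmatrix},\qquad H=\begin{pmatrix}\tau^{-1}I&0\\0&\sigma^{-1}I\end{pmatrix}.$$

> **Algorithm 1 (He and Yuan).**
>
> **Step 0.** Choose $u^0$, $\gamma\in(0,2)$ and step sizes such that
> $$s(1+\theta)^2<4,\qquad s:=\tau\sigma\|K\|^2.\tag{1.3}$$
> **Prediction step.** Compute $\tilde u^k$ from (1.2).
>
> **Correction step.** Set $u^{k+1}=u^k-\alpha_kH^{-1}M(u^k-\tilde u^k)$, where
> $$\alpha_k=\gamma\,\frac{(u^k-\tilde u^k)^TM(u^k-\tilde u^k)}{\|H^{-1}M(u^k-\tilde u^k)\|_H^2}.\tag{1.4}$$

Their main result [10, Theorem 3.7] is that $\{u^k\}$ converges to a saddle point for $\theta\in[-1,1)$; the case $\theta=1$ is added in [10, section 5]. It gives no rate. We estimate the residual of the last iterate in terms of the initial distance, where

$$r_N:=\|H^{-1}M(u^N-\tilde u^N)\|_H,\qquad R:=\min_{u^*\in\Omega^*}\|u^0-u^*\|_H.$$

Two numbers govern the answer. Let $c$ and $C$ be the minimum and maximum of

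$$q(t)=\frac{1-(1+\theta)t/2}{1-\theta t^2}\qquad\text{over } |t|\le\sqrt s .$$

By (1.3), $0<c\le1\le C$. Put

$$\chi=C/c,\qquad \chi_0=\max\{1-\theta s,\ (1-\theta s)^{-1}\}.\tag{1.5}$$

Since $q(t)+q(-t)=2/(1-\theta t^2)$, we have $\chi_0\le\chi$. For $\theta=-1$ we have $\chi=\chi_0=1+s$. For $\theta=1$ we have $\chi=(1+\sqrt s)^2\chi_0\le4\chi_0$.

The work related to this question falls into four groups.

- The parameter ranges have been enlarged, with other corrections or with none [1, 3, 8, 9, 13, 17]. These results concern iterations other than Algorithm 1.
- Algorithm 1 is a relaxed projection-proximal method in the sense of [16]. Its contraction inequality gives $\min_{k\le N}r_k^2=O(1/N)$, and methods of this type have $O(1/N)$ bounds for averaged iterates [2, 12]. Neither bound controls $r_N$.
- The closest result is due to Latafat and Patrinos [11, section 3], whose framework contains the rule (1.4). In our notation, they show that $r_N$ is nonincreasing and $r_N^2=O(1/N)$ when $\gamma\chi\le2$. This restriction is substantial. For $\theta=-1$ and the value $\gamma=1.6$ used in [10], it means $s\le1/4$, whereas (1.3) allows every $s$.
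- Last-iterate bounds for the extragradient method [4, 7] and for extended Douglas–Rachford splitting with adaptive relaxation [14] also rest on a nonincreasing measure of the residual. In nonsmooth minimization, the adaptive Polyak step is known to have a slow last iterate [20].

We know of no earlier last-iterate rate for Algorithm 1 with $\gamma\chi>2$ that holds without regularity assumptions on (1.1). Our results are the following.

1. For all parameters allowed in Algorithm 1 and every $\varepsilon\in(0,1)$,
$$r_N^2\le \frac{\text{const}\cdot R^2}{(N+1)^{a}},\qquad a=\frac{(1-\varepsilon)\ln(2/\gamma)}{\ln\big(1+4\chi/(\gamma\varepsilon)\big)},\tag{1.6}$$
with a constant depending only on $\gamma,\chi,\varepsilon$.
2. If $\gamma\chi_0>2$, the worst case is slower than $1/N$ by a power of $N$. For $\theta=-1$, the restriction of [11] is therefore necessary for a uniform $O(1/N)$ bound.
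3. For $\theta=\pm1$ and fixed $\gamma$, the best exponent is $(1+o(1))\ln(2/\gamma)/\ln\chi$ as $\chi\to\infty$, so (1.6) is asymptotically sharp there. For fixed $\theta\ne0$ and $s$, the best exponent tends to zero as $\gamma\uparrow2$.

Section 2 collects the basic inequalities. Section 3 proves (1.6), and section 4 constructs the slowly converging problems. The two bounds are compared in section 5, and section 6 states what remains open.

## 2. Preliminaries

**2.1. The residual.** The substitution $u\mapsto H^{1/2}u$ turns Algorithm 1 into the same algorithm with $\tau=\sigma=1$ and coupling matrix $L=\sqrt{\tau\sigma}K$. It preserves $s$, $r_N$ and $R$. We use these coordinates from now on, so that $H=I$. Define

$$T(x,y)=(\partial f(x)-L^Ty)\times(\partial g(y)+Lx),\qquad v^k=M(u^k-\tilde u^k).$$

The operator $T$ is monotone, and its zero set is $\Omega^*$. The optimality conditions of (1.2) and the correction step give

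$$v^k\in T(\tilde u^k),\qquad u^{k+1}=u^k-\alpha_kv^k,\qquad r_k=\|v^k\|.\tag{2.1}$$

Thus $r_N$ bounds the distance from $0$ to $T(\tilde u^N)$. By convexity it also bounds the gap: $\Phi(x,\tilde y^N)-\Phi(\tilde x^N,y)\le r_N\|\tilde u^N-u\|$ for all $u=(x,y)$. If $v^k=0$, a solution has been found, and we set $\alpha_k=\gamma c$.

**2.2. Basic inequalities.** By (1.3), $M+M^T$ is positive definite, so $M$ is invertible. Put

$$Q=\tfrac12(M^{-1}+M^{-T}),\qquad e_k=\|v^k\|_Q^2 .$$

Fix $u^*\in\Omega^*$ with $\|u^0-u^*\|=R$, and set $v^*=0$.

**Lemma 2.1.** *We have $cI\preceq Q\preceq CI$. For all $i,j\in\{*,0,1,\dots\}$ and $k\ge0$,*

$$\langle v^i-v^j,u^i-u^j\rangle\ge\|v^i-v^j\|_Q^2,\tag{2.2}$$

$$\alpha_k\|v^k\|^2=\gamma e_k,\qquad \gamma c\le\alpha_k\le\gamma C,\tag{2.3}$$

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(2-\gamma)\alpha_ke_k .\tag{2.4}$$

*Proof.* A singular value decomposition of $L$ splits $M$ into scalar blocks equal to $1$ and blocks $\left(\begin{smallmatrix}1&t\\ \theta t&1\end{smallmatrix}\right)$ with $0\le t\le\sqrt s$. The corresponding eigenvalues of $Q$ are $q(0)$ and $q(\pm t)$.

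Since $\tilde u^k=u^k-M^{-1}v^k$, the monotonicity of $T$ gives (2.2), and (1.4) becomes (2.3). For (2.4), expand $\|u^k-\alpha_kv^k-u^*\|^2$ and use (2.3) and (2.2) with $j=*$. ∎

**2.3. The case of a nonincreasing residual.** We recall the known bound, with its proof, for use in section 5.

**Lemma 2.2** (see [11]). *If $\gamma\chi\le2$, then $r_N^2\le R^2/\big(\gamma(2-\gamma)c^2(N+1)\big)$.*

*Proof.* Here $\alpha_k\le2c$, so (2.2) gives $2\langle v^{k+1}-v^k,v^k\rangle\le-\|v^{k+1}-v^k\|^2$. This means $r_{k+1}\le r_k$. Now sum (2.4) and use $\alpha_ke_k\ge\gamma c^2r_k^2$. ∎

## 3. A last-iterate rate for all admissible parameters

In this section we compare each iterate with an exponentially weighted average of all earlier ones. This shows that the progress $\sum\alpha_ke_k$ cannot concentrate in a short stretch of iterations. Comparisons with earlier iterates are used for subgradient methods in [15, 19]. Our passage from a local estimate to a power law follows the hole-filling idea of Widman [18].

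Replacing $(v^k,Q,\alpha_k)$ by $(Cv^k,Q/C,\alpha_k/C)$ preserves the iteration and Lemma 2.1, with $(c,C)$ replaced by $(1/\chi,1)$. It does not decrease $\|v^N\|$. In this section only, we therefore assume

$$\chi^{-1}I\preceq Q\preceq I,\qquad \gamma/\chi\le\alpha_k<2 .$$

**3.1. Averages of earlier iterates.** Fix $\ell\ge12$, and let

$$\beta_k=\alpha_k/\ell,\qquad P_k=\prod_{j<k}(1-\beta_j).$$

Define probability measures on the index set $\{*,0,1,\dots\}$ by $\pi_0=\delta_*$ and $\pi_{k+1}=(1-\beta_k)\pi_k+\beta_k\delta_k$. Write $\mathbb E_k$ for the mean over an index $j$ distributed according to $\pi_k$, and put

$$w^k=\mathbb E_kv^j,\quad \bar e_k=\mathbb E_k\|v^j\|_Q^2,\quad D_k=\mathbb E_k\|v^k-v^j\|_Q^2,\quad Y_k=\mathbb E_k\langle v^j,u^j-u^k\rangle .$$

By (2.4), the number $p_k=R^2+\langle u^0-u^*,u^k-u^*\rangle$ is nonnegative. Our potential is

$$X_k=Y_k+P_kp_k/\ell,\qquad\text{so that}\quad X_0=2R^2/\ell .$$

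**Lemma 3.1.** *For every $k\ge0$, we have $X_k\ge\frac\ell2\|w^k\|^2$ and*

$$X_{k+1}\le(1-\beta_k^2)X_k-\beta_k(1-\beta_k)D_k+\gamma\beta_ke_k .\tag{3.1}$$

*Proof.* Write $\beta=\beta_k$. The definitions give $w^{k+1}=(1-\beta)w^k+\beta v^k$ and

$$Y_{k+1}=(1-\beta)\big(Y_k+\beta\ell\langle w^k,v^k\rangle\big)+\beta^2\ell\|v^k\|^2 .\tag{3.2}$$

Hence

$$Y_{k+1}-\tfrac\ell2\|w^{k+1}\|^2=(1-\beta)\big(Y_k-(1-\beta)\tfrac\ell2\|w^k\|^2\big)+\tfrac\ell2\beta^2\|v^k\|^2 .$$

Since $Y_0=0$ and $w^0=0$, induction gives $Y_k\ge\frac\ell2\|w^k\|^2$. This proves the first assertion.

Next,

$$\mathbb E_k(u^j-u^k)=\ell w^k+P_k(u^*-u^0),$$

because both sides agree at $k=0$ and satisfy the recursion $z^{k+1}=(1-\beta_k)z^k+\alpha_kv^k$. Averaging (2.2) over $j$, with $i=k$, therefore gives

$$\ell\langle w^k,v^k\rangle\le Y_k-D_k+P_k\langle u^0-u^*,v^k\rangle .$$

Insert this in (3.2). Using $\beta^2\ell\|v^k\|^2=\gamma\beta e_k$ and $\beta\langle u^0-u^*,v^k\rangle=(p_k-p_{k+1})/\ell$, we obtain

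$$X_{k+1}\le(1-\beta^2)Y_k-\beta(1-\beta)D_k+\gamma\beta e_k+(1-\beta)P_kp_k/\ell .$$

As $1-\beta\le1-\beta^2$ and $p_k\ge0$, (3.1) follows. ∎

**3.2. Future progress and past progress.** The potential lies between a weighted sum of future progress and a weighted sum of past progress. Write $A_{i,k}=\sum_{j=i}^{k-1}\alpha_j$.

**Lemma 3.2.** *For every $n\ge0$ and $\ell\ge12$,*

$$\Big(2-\gamma-\frac{12}\ell\Big)\sum_{k\ge n}\exp\Big(-\frac{4A_{n,k+1}}{\ell^2}\Big)\alpha_ke_k\le\ell X_n,\tag{3.3}$$

$$\ell X_n\le\gamma\sum_{k<n}\exp\Big(-\frac{\gamma A_{k+1,n}}{\chi\ell^2}\Big)\alpha_ke_k+2R^2\exp\Big(-\frac{\gamma A_{0,n}}{\chi\ell^2}\Big).\tag{3.4}$$

*Proof.* For (3.4), drop the term with $D_k\ge0$ from (3.1), iterate, and use $\beta_j^2\ge\gamma\alpha_j/(\chi\ell^2)$.

For (3.3) we may assume $2-\gamma>12/\ell$. Put $W_k=X_k-\|w^k\|_Q^2-\bar e_k$ and $\beta=\beta_k$. We have

$$D_k=e_k+\bar e_k-2\langle v^k,Qw^k\rangle,\qquad \bar e_{k+1}=(1-\beta)\bar e_k+\beta e_k,$$

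$$\|w^{k+1}\|_Q^2=(1-\beta)^2\|w^k\|_Q^2+2\beta(1-\beta)\langle v^k,Qw^k\rangle+\beta^2e_k .$$

When these identities are combined with (3.1), the inner products cancel and leave

$$W_{k+1}\le(1-\beta^2)W_k+2\beta(1-\beta)\|w^k\|_Q^2-(2-\gamma)\beta e_k .$$

Jensen's inequality gives $\|w^k\|_Q^2\le\bar e_k$, so $0\le X_k\le W_k+2\bar e_k$. With $\beta\le2/\ell$ and Lemma 3.1, this yields

$$-\beta^2W_k\le\frac{4\beta}\ell\bar e_k,\qquad 2\|w^k\|_Q^2\le\frac4\ell(W_k+2\bar e_k).$$

Consequently,

$$W_{k+1}\le\Big(1+\frac{4\alpha_k}{\ell^2}\Big)W_k+\frac{12}\ell\beta_k\bar e_k-(2-\gamma)\beta_ke_k .\tag{3.5}$$

Let $\varphi_k=\prod_{j=n}^{k-1}(1+4\alpha_j/\ell^2)^{-1}$. This sequence decreases from $\varphi_n=1$ to $0$. Since $\beta_k\bar e_k=\beta_ke_k+\bar e_k-\bar e_{k+1}$, for $n'>n$ we have

$$\sum_{k=n}^{n'-1}\varphi_{k+1}\beta_k\bar e_k\le\bar e_n+\sum_{k=n}^{n'-1}\varphi_{k+1}\beta_ke_k .$$

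Multiplying (3.5) by $\varphi_{k+1}$ and summing, we get

$$\Big(2-\gamma-\frac{12}\ell\Big)\sum_{k=n}^{n'-1}\varphi_{k+1}\beta_ke_k\le W_n+\frac{12}\ell\bar e_n-\varphi_{n'}W_{n'}\le X_n+2\varphi_{n'}\bar e_{n'} .$$

The sequence $\{\bar e_k\}$ is bounded by (2.4). Letting $n'\to\infty$ and using $\varphi_{k+1}\ge\exp(-4A_{n,k+1}/\ell^2)$ proves (3.3). ∎

**3.3. Convergence rate.** We now choose $n$ and $\ell$ according to the scale on which the progress is most concentrated.

**Theorem 3.3.** *Let $\theta\in[-1,1]$ and $\gamma\in(0,2)$, and let (1.3) hold. For $\varepsilon\in(0,1)$, let $a$ be as in (1.6). There is a constant $C_1$, depending only on $\gamma,\chi,\varepsilon$, such that Algorithm 1 satisfies*

$$r_N^2\le C_1R^2(N+1)^{-a}\qquad\text{for all }N\ge0,$$

*for every problem (1.1) with a saddle point and every $u^0$.*

*Proof.* Put $\Theta=4\chi/(\gamma\varepsilon)$, so that $\Theta>2$ and $0<a<1$. By concavity,

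$$\gamma\big((1+\Theta)^a-1\big)=\gamma\big((2/\gamma)^{1-\varepsilon}-1\big)\le(1-\varepsilon)(2-\gamma).\tag{3.6}$$

Since $e^{-\varepsilon}>1-\varepsilon$, we can fix $m_0\ge36$, depending only on $\gamma$ and $\varepsilon$, such that

$$b:=\big(2-\gamma-6/\sqrt{m_0}\big)e^{-\varepsilon}-e^{1/m_0}(1-\varepsilon)(2-\gamma)>0 .$$

Fix $N$. For $0\le k\le N$ and $t\ge0$, define

$$t_k=m_0+A_{k,N},\qquad \mathcal E(t)=\sum_{k\le N:\ t_k\le t}\alpha_ke_k .$$

Let $S=\max_{k\le N}\mathcal E(t_k)/t_k^a$ be attained at $k=n$, and write $m=t_n$. Then $\mathcal E(t)\le St^a$ for all $t\ge0$, with equality at $t=m$. We apply Lemma 3.2 with this $n$ and with $\ell=2\sqrt{m/\varepsilon}\ge2\sqrt{m_0}$.

For $n\le k\le N$ we have $A_{n,k+1}\le m$. Hence (3.3) gives

$$\ell X_n\ge\big(2-\gamma-6/\sqrt{m_0}\big)e^{-\varepsilon}Sm^a .$$

For $k<n$ we have $A_{k+1,n}\ge t_k-m-2$, and $\gamma/(\chi\ell^2)=1/(\Theta m)$. The first term on the right of (3.4) is therefore at most

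$$\begin{aligned}\gamma e^{1/m_0}\sum_{k<n}e^{-(t_k-m)/(\Theta m)}\alpha_ke_k&=\gamma e^{1/m_0}\int_0^\infty e^{-\xi}\big(\mathcal E(m+\Theta m\xi)-\mathcal E(m)\big)\,d\xi\\ &\le\gamma e^{1/m_0}Sm^a\big((1+\Theta)^a-1\big),\end{aligned}$$

where the last step uses Jensen's inequality. Combining the two estimates with (3.6), we find

$$b\,Sm^a\le2R^2\exp\Big(-\frac{t_0/m-1}\Theta\Big)\le2\Theta R^2\frac m{t_0}\le2\Theta R^2\Big(\frac m{t_0}\Big)^a .$$

Thus $S\le2\Theta R^2/(b\,t_0^a)$. Finally,

$$\frac\gamma{\chi^2}\|v^N\|^2\le\alpha_Ne_N\le Sm_0^a\qquad\text{and}\qquad t_0\ge\frac\gamma\chi(N+1).$$

The assertion follows with $C_1=2\Theta\chi^2(m_0\chi/\gamma)^a/(b\gamma)$. ∎

*Remark 3.4.* The proof uses only the recursion $u^{k+1}=u^k-\alpha_kv^k$ and Lemma 2.1. It therefore applies to any monotone $T$ with a zero and any $M$ with positive definite symmetric part, provided that predictors satisfying (2.1) exist. It also applies when $H$ is replaced by any symmetric positive definite correction matrix, as in [10, section 3.2]. In each case $\chi$ is the condition number of the corresponding $Q$, and $C_1$ acquires the factor $\|Q\|^{-2}$.

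## 4. Lower bounds

In this section we construct bilinear problems over linear subspaces on which the last iterate is slow. Each is a direct sum of $N$ slowly rotating blocks, which interact only through the common step $\alpha_k$. The slower blocks keep this step large, and a large step amplifies the faster blocks.

Throughout, $\theta\ne0$. We let $c_0<C_0$ be the numbers $1$ and $(1-\theta s)^{-1}$ in increasing order, so that $\chi_0=C_0/c_0$.

**4.1. A criterion.** For $Z\in\mathbb C^{n\times n}$, write $\operatorname{Re}Z=(Z+Z^*)/2$. Given also $z\in\mathbb C^n\setminus\{0\}$, $\lambda>0$ and $a\in(0,1)$, define functions of a real variable by

$$\Gamma(x)=\|e^{xZ}z\|^2,\qquad F(x)=\int_0^xe^{-\lambda\xi}\Big(\frac\gamma2\Gamma'(\xi)-\lambda\Gamma(\xi)\Big)d\xi,\qquad J(X)=\int_0^X\frac{F(x)}{x^{1+a}}\,dx .$$

We call $a$ *attainable* if some triple $(Z,z,\lambda)$ satisfies the following conditions.

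- **(A1)** $\operatorname{Re}Z$ is positive definite, with condition number less than $\chi_0$.
- **(A2)** Every eigenvalue of $Z$ has real part less than $\lambda/2$.
- **(A3)** $F'(0)>0$, and $J(X)>0$ for $0<X\le\infty$.

Condition (A1) gives $\Gamma'\ge0$. By (A2), $F'$ decays exponentially, so $F$ is bounded and Lipschitz and $J$ is finite. As $J(X)\sim F'(0)X^{1-a}/(1-a)$ near $0$, condition (A3) provides $b>0$ with

$$J(X)\ge b\min\{X^{1-a},1\}\qquad\text{for all }X>0 .\tag{4.1}$$

The conditions are invariant under scaling of $z$ and under $(Z,\lambda)\mapsto(\rho Z,\rho\lambda)$ with $\rho>0$. They are also invariant under unitary changes of basis and under $(Z,z)\mapsto(Z\oplus Z^T,z\oplus0)$. Moreover, $Z\oplus Z^T$ is unitarily equivalent to a complex symmetric matrix (see [6]): with $U=2^{-1/2}\left(\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right)$,

$$U(Z\oplus Z^T)U^*=\frac12\begin{pmatrix}Z+Z^T&i(Z-Z^T)\\-i(Z-Z^T)&Z+Z^T\end{pmatrix}.$$

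For an attainable $a$ we may therefore assume

$$\|z\|=1,\qquad Z=Z_1+iZ_2\ \text{ with } Z_1,Z_2\text{ real symmetric},\qquad c_0I\prec Z_1\prec C_0I .\tag{4.2}$$

**4.2. A single block.** We regard $\mathbb C^n$ as a real Euclidean space. Error terms below are real-linear maps.

**Lemma 4.1.** *Let $Z$ satisfy (4.2). For every small $\mu>0$ there is a problem (1.1), with $\|L\|^2\le s$ and with $f,g$ indicator functions of subspaces, that has the following properties.*

*(i) The residual $v=M(u-\tilde u)$ is a linear function of $u$, and $\|v\|_Q^2=\langle v,u\rangle$.*

*(ii) This linear map has an invariant subspace, isometric to $\mathbb C^n$, on which it equals*

$$B_\mu=i\sqrt\mu\,I+\mu Z+O(\mu^{3/2}).$$

*Proof.* Put $\eta=\sqrt\mu$ and

$$E=\eta I+\eta^2Z_2,\qquad D=\big((I-Z_1^{-1})/\theta\big)^{1/2},\qquad L=\begin{pmatrix}E&D\\D&0\end{pmatrix}.$$

By (4.2), $0\prec D^2\prec sI$. Hence $\|L\|^2\le s$ for small $\eta$. Let $f=g$ be the indicator of $\mathbb R^n\times\{0\}$. Identify $V=(\mathbb R^n\times\{0\})^2$ with $\mathbb C^n$ through $(x,y)\mapsto x+iy$, and let $\Pi$ be the orthogonal projection onto $V$.

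The inclusion $v\in T(\tilde u)$ says that $\tilde u\in V$ and $\Pi v=iE\tilde u$. In particular $\langle v,\tilde u\rangle=0$, so $\|v\|_Q^2=\langle v,u-\tilde u\rangle=\langle v,u\rangle$. Also $u=\mathcal Av$, where

$$\mathcal A=(iE)^{-1}\Pi+M^{-1}.$$

Since $u$ is arbitrary, $\mathcal A$ is invertible and $v=\mathcal A^{-1}u$. This proves (i).

We have $M^{-1}=\left(\begin{smallmatrix}G&-LG\\-\theta LG&G\end{smallmatrix}\right)$ with $G=(I-\theta L^2)^{-1}$. At $\eta=0$, $G=\operatorname{diag}(Z_1,Z_1)$ and the diagonal blocks of $LG$ vanish. Thus $\Pi M^{-1}\Pi=Z_1+O(\eta)$ on $V$. With respect to $V\oplus V^\perp$, the blocks of $\eta\mathcal A$ are smooth near $\eta=0$ and satisfy

$$\mathcal A_{11}=-iI+\eta Z+O(\eta^2),\qquad \mathcal A_{12},\ \mathcal A_{21},\ \mathcal A_{22}=O(\eta).$$

The graph of a map $Y:V\to V^\perp$ is invariant if $\mathcal A_{21}+\mathcal A_{22}Y=Y(\mathcal A_{11}+\mathcal A_{12}Y)$. Since $\mathcal A_{11}$ is invertible at $\eta=0$, the implicit function theorem gives a solution $Y=O(\eta)$.

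On this graph, $\eta\mathcal A$ acts as $\mathcal A_{11}+\mathcal A_{12}Y=-iI+\eta Z+O(\eta^2)$. Passing to isometric coordinates conjugates this by $(I+Y^TY)^{1/2}=I+O(\eta^2)$, which preserves the expansion. Inverting gives (ii). ∎

**4.3. The coupled blocks.** The trajectory is built backward from its last point.

**Lemma 4.2.** *Let $a$ be attainable. There is $c_1>0$ such that, for every sufficiently large $N$, some problem (1.1) with $\|L\|^2=s$ and some $u^0\notin\Omega^*$ give*

$$r_N^2\ge c_1R^2N^{-a}.\tag{4.3}$$

*The functions $f,g$ are indicators of subspaces, and the dimension is $O(N)$.*

*Proof.* Take $(Z,z,\lambda)$ satisfying (A1)–(A3) and (4.2). Choose $\nu\in(0,\lambda)$ so that the eigenvalues of $Z$ have real parts less than $\nu/2$. Let $\omega>0$ be small. The constants in $O(\cdot)$ below do not depend on $\omega$, $N$, the block or the iteration.

*Step 1: the trajectory.* For $1\le j\le N$, put

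$$\mu_j=\omega j/N,\qquad m_j=j^{-1-a}.$$

Take the direct sum of the problems of Lemma 4.1 for $\mu_1,\dots,\mu_N$. Add an unconstrained scalar block with coupling $\sqrt s$, started at zero, so that $\|L\|^2=s$. The origin is a saddle point. We work in the sum of the invariant subspaces, where the residual map $B=\bigoplus_jB_{\mu_j}$ is injective and has norm $O(\sqrt\omega)$. There the rule (1.4) reads

$$\alpha(u)=\gamma\langle Bu,u\rangle/\|Bu\|^2\in[\gamma c,\gamma C].$$

Set $u^N=(\sqrt{m_j}\,z)_{j\le N}$. Given $u^{k+1}\ne0$, the map $t\mapsto\alpha\big((I-tB)^{-1}u^{k+1}\big)$ is continuous from $[\gamma c,\gamma C]$ to itself. Let $\alpha_k$ be a fixed point, and set $u^k=(I-\alpha_kB)^{-1}u^{k+1}$. Then $u^0,\dots,u^N$ is a trajectory of Algorithm 1.

*Step 2: an approximate form of the step rule.* Let $t_k=\sum_{l=k}^{N-1}\alpha_l$. Let $\Lambda$ be the continuous function on $[0,t_0]$ with $\Lambda(0)=0$ and slope $\alpha_k$ on $(t_{k+1},t_k)$. Thus $\Lambda(t_k)=\sum_{l=k}^{N-1}\alpha_l^2$. Expanding the logarithms of the commuting factors gives, for $\mu\le\omega$,

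$$\prod_{l=k}^{N-1}(I-\alpha_lB_\mu)^{-1}=e^{-\mu\Lambda(t_k)/2}\exp\big(\mu t_k(i\mu^{-1/2}I+Z+\Delta)\big),\qquad\|\Delta\|=O(\sqrt\omega).$$

There are $\kappa\ge1$ and $\nu'<\nu$ with $\|e^{xZ}\|\le\kappa e^{\nu'x/2}$ for $x\ge0$. The same bound holds for $\exp(x(i\mu^{-1/2}I+Z))$. By Duhamel's formula, adding $\Delta$ to this generator changes the exponential by at most

$$\kappa e^{\nu'x/2}\big(e^{\kappa\|\Delta\|x}-1\big)=O(\sqrt\omega)\,e^{\nu x/2}.$$

Hence, with $x=\mu_jt_k$, the $j$th block $u_j^k$ of $u^k$ satisfies

$$\begin{aligned}\|u_j^k\|^2&=m_je^{-\mu_j\Lambda(t_k)}\big(\Gamma(x)+O(\sqrt\omega)e^{\nu x}\big),\\ \langle B_{\mu_j}u_j^k,u_j^k\rangle&=m_j\mu_je^{-\mu_j\Lambda(t_k)}\big(\tfrac12\Gamma'(x)+O(\sqrt\omega)e^{\nu x}\big),\\ \|B_{\mu_j}u_j^k\|^2&=\mu_j\big(1+O(\sqrt\omega)\big)\|u_j^k\|^2 .\end{aligned}\tag{4.4}$$

Insert (4.4) in the identity $\gamma\langle Bu^k,u^k\rangle-\alpha_k\|Bu^k\|^2=0$. Replacing $t_k$ by $t\in(t_{k+1},t_k)$ changes $\mu_jt_k$ and $\mu_j\Lambda(t_k)$ by $O(\omega)$, and $\Gamma,\Gamma',\Gamma''$ are $O(e^{\nu x})$. For all $t\in(0,t_0)$ other than the points $t_k$, we obtain

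$$\Big|\sum_jm_j\mu_je^{-\mu_j\Lambda(t)}\Big(\frac\gamma2\Gamma'(\mu_jt)-\Lambda'(t)\Gamma(\mu_jt)\Big)\Big|\le O(\sqrt\omega)\sum_jm_j\mu_je^{\mu_j(\nu t-\Lambda(t))}.\tag{4.5}$$

*Step 3: the steps are large on average.* We claim that $\Lambda(t)\ge\lambda t$ on $[0,t_0]$ if $\omega$ is small and $N$ is large.

Letting $t\downarrow0$ in (4.5) gives $\Lambda'(0+)=\lambda+F'(0)+O(\sqrt\omega)>\lambda$. If the claim fails, there is consequently $t_*\in(0,t_0)$ such that $\Lambda(t)\ge\lambda t$ on $[0,t_*]$, with equality at $t_*$. For each $\mu>0$, integration by parts gives

$$\begin{aligned}&\int_0^{t_*}\mu e^{-\mu\Lambda(t)}\Big(\frac\gamma2\Gamma'(\mu t)-\Lambda'(t)\Gamma(\mu t)\Big)dt\\ &\qquad=e^{-\mu\lambda t_*}\Gamma(\mu t_*)-1-\Big(1-\frac\gamma2\Big)\int_0^{t_*}\mu e^{-\mu\Lambda(t)}\Gamma'(\mu t)\,dt\ \ge\ F(\mu t_*).\end{aligned}$$

The inequality holds because $\Gamma'\ge0$, and it becomes an equality when $\Lambda(t)$ is replaced by $\lambda t$.

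Put $h=\omega t_*/N\le\gamma C\omega$ and $\zeta=\min\{(Nh)^{1-a},1\}$, so that $\mu_jt_*=jh$. Integrating (4.5) and using $\nu<\lambda$, we get

$$\sum_{j=1}^Nj^{-1-a}F(jh)\le O(\sqrt\omega)\sum_{j=1}^Nj^{-1-a}\min\{jh,1\}=O(\sqrt\omega)\,h^a\zeta .\tag{4.6}$$

The function $\psi(x)=x^{-1-a}F(x)$ satisfies $\psi(x)=O(x^{-a})$ and $\psi'(x)=O(x^{-1-a})$. Comparing the Riemann sum with its integral and using (4.1), we also get

$$\sum_{j=1}^Nj^{-1-a}F(jh)=h^a\big(J(Nh)+O(h^{1-a})\big)\ge h^a\zeta\big(b-O(N^{a-1}+\omega^{1-a})\big).$$

This contradicts (4.6) once $\omega$ is fixed sufficiently small and $N$ is sufficiently large. The claim follows.

*Step 4: conclusion.* By the claim and (4.4),

$$R^2\le\|u^0\|^2=O\Big(\sum_jm_j\Big)=O(1),\qquad r_N^2\ge\frac12\sum_j\mu_jm_j\ge\frac\omega2N^{-a}.$$

This proves (4.3). ∎

**4.4. Attainable exponents.** It remains to find suitable matrices. Two of our three choices come from the classical model of translation on a space of exponentials. For $\delta>0$, let $\mathcal H_{n,\delta}\subset L^2(-\infty,0)$ be spanned by the functions $e^{(\delta+2\pi ik)\xi}$, $0\le k<n$. Let $Z\phi=\phi+\phi'$ on this space. Every eigenvalue of $Z$ has real part $1+\delta$, and

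$$\operatorname{Re}\langle Z\phi,\phi\rangle=\|\phi\|^2+\tfrac12|\phi(0)|^2,\qquad\|e^{xZ}\phi\|^2=e^{2x}\int_{-\infty}^x|\phi|^2 .\tag{4.7}$$

Thus $\operatorname{Re}Z-I$ is positive semidefinite, of rank one and of trace $n\delta$. In particular, the largest eigenvalue of $\operatorname{Re}Z$ is $1+n\delta$.

**Theorem 4.3.** *Let $\theta\in[-1,1]\setminus\{0\}$ and $s>0$ satisfy (1.3), and let $\gamma\in(0,2)$. The conclusion of Lemma 4.2 holds in each of the following cases:*

*(i) for some $a<1$, if $\gamma\chi_0>2$;*

*(ii) for some $a\le(1+\varepsilon)\ln(2/\gamma)/\ln\chi_0$, if $\varepsilon>0$ and $\chi_0$ exceeds a bound depending only on $\gamma$ and $\varepsilon$;*

*(iii) for any prescribed $a\in(0,1)$, if $\gamma$ exceeds a bound less than $2$ depending only on $a$ and $\chi_0$.*

*Proof.* In each case we verify (A1)–(A3).

*Case* (i). Choose $\chi'\in(2/\gamma,\chi_0)$ and $\lambda\in(2,\gamma\chi')$. Take $n$ so large that $\delta=(\chi'-1)/n<\lambda/2-1$. Then $Z$ on $\mathcal H_{n,\delta}$ satisfies (A1) and (A2).

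Let $z$ be a unit eigenvector of $\operatorname{Re}Z$ for the eigenvalue $\chi'$. Then $F'(0)=\gamma\chi'-\lambda>0$, so $F(x)\ge b_1x$ on some interval $[0,x_1]$, with $b_1,x_1>0$. Hence $J>0$ on $(0,x_1]$. For $x_1\le X\le\infty$,

$$J(X)\ge\frac{b_1x_1^{1-a}}{1-a}-\frac{\sup|F|}{a\,x_1^a},$$

which is positive for $a$ close to $1$.

*Case* (ii). Put $\rho=(2/\gamma)^{1+\varepsilon/2}$. For $\lambda>2+2\delta$ and a positive integer $d$, define

$$P_1=\frac\lambda{1-e^{-2\delta}},\qquad P_2=\frac{P_1}{\lambda-2-2\delta}>1,\qquad I_d=\int_{-d-1/2}^{d+1/2}\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2d\xi<1 .$$

Choosing first $\delta$ and then $\lambda$ large brings $P_2$ arbitrarily close to $1$, and $I_d\to1$ as $d\to\infty$. Since $\rho>2/\gamma$, we can fix $\delta,\lambda,d$ and a number $b_2$, depending only on $\gamma$ and $\varepsilon$, with

$$P_2/\rho<b_2<\gamma I_d/2 .$$

Let $n=\lfloor\chi_0/(2\delta)\rfloor$ and $a=\ln\rho/\ln n$. For large $\chi_0$, the exponent $a$ lies in $(0,1)$ and obeys the stated bound, and $Z$ on $\mathcal H_{n,\delta}$ satisfies (A1) and (A2). With $\xi_0=(d+\frac12)/n$, take

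$$z(\xi)=n^{-1/2}e^{\delta\xi}\sum_{k=0}^{n-1}e^{2\pi ik(\xi-\xi_0)}.$$

Then $|z(\xi)|^2=e^{2\delta\xi}\mathcal F_n(\xi-\xi_0)$, where $\mathcal F_n$ is the Fejér kernel. It has integral $1$ over every unit interval, and $\mathcal F_n(\xi)\ge\sin^2(\pi n\xi)/(n\pi^2\xi^2)$. In particular, $\int_{-\infty}^x|z|^2\le e^{2\delta x}/(1-e^{-2\delta})$. From (4.7) we obtain

$$F(x)\ge\frac\gamma2e^{-2\lambda\xi_0}\int_{-d-1/2}^{\min\{nx,\,2d+1\}-d-1/2}\Big(\frac{\sin\pi\xi}{\pi\xi}\Big)^2d\xi-\min\{P_1x,P_2\}.$$

The integrand is positive at the lower endpoint. So there is $b_3>0$, independent of $n$, such that for large $n$,

$$F(x)\ge(b_3n-P_1)x\quad(0\le x\le2\xi_0),\qquad F(x)\ge b_2-\min\{P_1x,P_2\}\quad(x\ge2\xi_0).$$

For large $n$ this gives $F'(0)>0$ and $J>0$ on $(0,b_2/P_1]$. The second minorant is negative beyond $b_2/P_1$. For $b_2/P_1\le X\le\infty$ it follows that

$$aJ(X)\ge a\int_{2\xi_0}^\infty\frac{b_2-\min\{P_1x,P_2\}}{x^{1+a}}\,dx\ge b_2\Big(\frac n{2d+1}\Big)^a-\frac{aP_1}{1-a}-P_2 .$$

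As $n\to\infty$, the right-hand side tends to $b_2\rho-P_2>0$. This proves (A3).

*Case* (iii). Fix $\delta>0$ with $1+2\delta<\chi_0$. For $0<\eta\le\delta$, take

$$Z=\begin{pmatrix}1+\delta&2\delta\\0&1+\delta\end{pmatrix},\qquad z=\frac1{\sqrt2}\binom11,\qquad\lambda=2+2\delta+\eta .$$

Conditions (A1) and (A2) hold. If $\gamma$ is replaced by $2$ in the definition of $F$, then

$$F(x)=e^{-\eta x}(1+2\delta x+2\delta^2x^2)-1 .$$

This function satisfies $F'(0)>0$ and $F\ge-1$. On $[0,1/\eta]$ it is at least $2\delta^2x^2/e$, since $e^{\eta x}\le1+2\delta x$ there. Hence $J>0$ on $(0,1/\eta]$, and for $X\ge1/\eta$,

$$J(X)\ge\frac{2\delta^2\eta^{a-2}}{e(2-a)}-\frac{\eta^a}a .$$

Fix $\eta$ so small that this is positive. Then (4.1) holds for $\gamma=2$. Passing to $\gamma<2$ changes $F'(0)$ by $O(2-\gamma)$ and $F(x)$ by $O(2-\gamma)\min\{x,1\}$. It therefore changes $J(X)$ by $O(2-\gamma)\min\{X^{1-a},1\}$, and (A3) persists for $\gamma$ close to $2$. ∎

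## 5. Comparison of the bounds

Fix $\theta,s,\gamma$ as in Algorithm 1. We say that an exponent $a$ is *valid* if $r_N^2\le\text{const}\cdot R^2(N+1)^{-a}$ holds with one constant for all $N$, all starting points, and all solvable problems (1.1) with $\tau\sigma\|K\|^2=s$. Let $a^*(\theta,s,\gamma)$ be the supremum of the valid exponents.

**Theorem 5.1.** *For $\theta\in[-1,1]$, $\gamma\in(0,2)$ and $s>0$ satisfying (1.3), the following hold.*

*(i) $a^*(\theta,s,\gamma)>0$.*

*(ii) The exponent $1$ is valid if $\gamma\chi\le2$, and $a^*<1$ if $\gamma\chi_0>2$. For $\theta=-1$, the exponent $1$ is valid if and only if $\gamma(1+s)\le2$.*

*(iii) For fixed $\gamma$,*

$$\lim_{s\to\infty}a^*(-1,s,\gamma)\,\ln s=\lim_{s\uparrow1}a^*(1,s,\gamma)\,\ln\frac1{1-s}=\ln\frac2\gamma .$$

*(iv) For fixed $\theta\ne0$ and $s$, $a^*(\theta,s,\gamma)\to0$ as $\gamma\uparrow2$.*

*Proof.* The bound (4.3) implies $a^*\le a$. Assertion (i) follows from Theorem 3.3. Assertion (ii) combines Lemma 2.2 with Theorem 4.3(i), and assertion (iv) follows from Theorem 4.3(iii).

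In both limits in (iii), $\chi_0\to\infty$ and $\chi_0\le\chi\le4\chi_0$. For every $\varepsilon\in(0,1)$, Theorems 3.3 and 4.3(ii) give

$$(1-\varepsilon)\ln\frac2\gamma\le\liminf a^*\ln\chi_0\le\limsup a^*\ln\chi_0\le(1+\varepsilon)\ln\frac2\gamma .$$

Let $\varepsilon\downarrow0$ and use (1.5). ∎

## 6. Conclusions

The convergence theorem of He and Yuan holds with a polynomial last-iterate rate on its whole parameter range, with no further assumption on the problem. Large step sizes can lower the exponent of this rate. For $\theta=-1$ we have determined exactly when the loss begins and, asymptotically, how large it becomes.

We have not determined $a^*$ at fixed parameters with $\gamma\chi>2$, and the exponent in (1.6) is not optimized for moderate $\chi$. For example, the deblurring parameters of [10] give $\chi\approx2.6$ and an exponent of about $0.05$. For $\theta\ne-1$, we do not know whether the exponent $1$ is valid when $\gamma\chi_0\le2<\gamma\chi$. Finally, our lower bounds use a different problem for each $N$, so they concern uniform guarantees and do not exclude faster asymptotic convergence on a fixed problem.
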